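\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{outline}{Outline}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{CUR Low Rank Approximation of a Matrix:\\
a Short Proof of the A Posteriori Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CUR low rank approximation ({\em LRA}) is assembled from a few rows and columns of a matrix, and so can be computed at sublinear cost. Go, Luan, Pan, Svadlenka, and Zhao bounded its error in terms of the norms of its three factors and the distance from the input to a matrix of low rank. We prove their theorem, with a smaller constant, from the triangle inequality and one dimension count. The proof needs no perturbation theory for pseudo inverses or singular values. We also recover their estimate for perturbed factor-Gaussian inputs and find the best possible constant in the deterministic bound.
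\end{abstract}

\section{Introduction}

{\bf 1.1. The error of CUR LRA: background and a challenge.}
Choose $l$ columns $C$ and $k$ rows $R$ of an $m\times n$ matrix $M$, and let $G$ be their intersection. The canonical CUR LRA of rank $\rho$ is the product $CUR$, where $U$ is the pseudo inverse of the rank-$\rho$ truncation of $G$. This product ignores most entries of $M$. Nevertheless it is accurate when $M$ is close to a matrix of rank $\rho$ and $U$ is not too large.

To be precise, let $\|\cdot\|$ be the spectral norm and assume that\footnote{Thm.~6.1 of \cite{GLPSZ} assumes $\epsilon\le\sigma_\rho(G)$, which gives $\sigma_\rho(G)>0$ whenever $\epsilon>0$. For $\epsilon=0$ the condition $\sigma_\rho(G)>0$ is implicit there. It cannot be dropped, since otherwise $\rank(CUR)<\rho=\rank(M)$.}
\begin{equation}\label{eqhyp}
\rank(M')\le\rho,\quad \|M-M'\|\le\epsilon,\quad
\sigma_\rho(G)>0,\quad \theta:=\epsilon\|U\|<1.
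\end{equation}
Write $v:=\|U\|\max\{\|C\|,\|R\|\}$. The main theorem of Go, Luan, Pan, Svadlenka, and Zhao \cite[Thm.~6.1]{GLPSZ}, stated for $\rank(M')=\rho$, is the bound
\begin{equation}\label{eqold}
\|M-CUR\|\le(v+1)\Big(\frac{2\zeta}{1-\theta}(v+1)+2\Big)\epsilon .
\end{equation}
Here $\zeta=\sqrt2$ if $\rho=\min\{k,l\}$, and $\zeta=(1+\sqrt5)/2$ if $\rho<\min\{k,l\}$.

Their proof establishes an exact decomposition $M'=C'U'R'$ and compares it with $CUR$ one factor at a time. The hard term is $U-U'$. To bound it they use singular value inequalities and a perturbation theorem for pseudo inverses, which is the source of $\zeta$. Our challenge is to do without this comparison.
\medskip

\noindent{\bf 1.2. A short proof and two by-products.}
In Thm.~\ref{thmain} we deduce from (\ref{eqhyp}) that
\begin{equation}\label{eqnew}
\|M-CUR\|\le\frac{(v+1)^2}{1-\theta}\,\epsilon .
\end{equation}
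This implies (\ref{eqold}) with a factor of $2\zeta$ to spare. The proof never forms $C'$, $U'$, or $R'$. It uses $M'$ only through its null space, a large subspace on which $M$ is small.

We add two results that the proof of (\ref{eqnew}) does not use. Thm.~\ref{thgauss} recovers and strengthens the estimate of \cite{GLPSZ} for random inputs. Thm.~\ref{thsharp} replaces $(v+1)^2$ in (\ref{eqnew}) with $v^2-\theta$, which is optimal for all $v\ge1$ and $0<\theta<1$.
\medskip

\noindent{\bf 1.3. Related work.}
The error analysis of CUR LRA goes back to Goreinov, Tyrtyshnikov, and Zamarashkin \cite{GTZ97}. For $k=l=\rho$ the nonzero block of $M-CUR$ is a Schur complement. Its sensitivity was studied for semidefinite matrices by Higham \cite{H90} and Stewart \cite{S95}.

Hamm and Huang \cite[Thm.~4.6]{HH21}, independently of \cite{GLPSZ}, treat the same truncated nucleus. They bound $M'-CUR$ in terms of the singular vectors of $M'$, and they too rely on a perturbation theorem for pseudo inverses. Recently Huang \cite[Thm.~3.1 and Cor.~3.1]{H26} identified the first order term of this error and bounded the remainder for sufficiently small noise. That analysis expands both the truncated SVD and the pseudo inverse.

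Closest to our method are the arguments with oblique projectors of Sorensen and Embree \cite{SE16} and especially of Park and Nakatsukasa \cite[Thm.~3.3]{PN24}. The latter authors take $l=\rho$ and allow thresholding of the singular values of $G$. They write the error as a small residual between two oblique projectors, plus a term due to thresholding. The idea of such a factorization is not ours. The norm of their second projector, however, depends on a submatrix of a basis for an approximate row space, and it would still have to be related to $v$ and $\theta$. Our contribution is the step that builds this projector and bounds its norm at the same time, for all $k,l\ge\rho$ and with no truncation term. The dimension count in that step is borrowed from the textbook proof of the Eckart--Young theorem \cite[Thm.~2.4.8]{GL13}.
\medskip

\noindent{\bf 1.4. Organization of the paper.}
Sec.~\ref{sback} fixes notation. Sec.~\ref{smain} contains the whole proof of (\ref{eqnew}). Sec.~\ref{sgauss} applies it to random inputs, and Appendix~\ref{ssharp} gives the optimal constant.

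\section{Background for canonical CUR LRA}\label{sback}

As in \cite{GLPSZ}, matrices are real. For a set $\mathcal I$ of $k$ row indices and a set $\mathcal J$ of $l$ column indices, put
$$C:=M_{:,\mathcal J},\qquad R:=M_{\mathcal I,:},\qquad G:=M_{\mathcal I,\mathcal J}.$$
Let $G=\sum_j\sigma_jp_jq_j^T$ be an SVD of the {\em generator} $G$, with $\sigma_1\ge\sigma_2\ge\cdots$. Let $1\le\rho\le\min\{k,l\}$ and $\sigma_\rho>0$. The {\em nucleus} is
$$U:=G_\rho^+=\sum_{j\le\rho}\sigma_j^{-1}q_jp_j^T .$$
This formula shows that
\begin{equation}\label{equ}
\rank(U)=\rho\quad\text{and}\quad UGU=U.
\end{equation}
It also gives $\|U\|=1/\sigma_\rho$ and $\|GU\|=\|UG\|=1$, and hence $v\ge1$. The next section uses only (\ref{equ}).

\section{A posteriori errors by a dimension count}\label{smain}

\subsection{An outline and the statement}

\begin{outline}
We show that the error matrix $E:=M-CUR$ is small on the null space of $M'$. Then we replace an arbitrary vector $x$ with a vector $y$ of that null space, of controlled length, such that $Ex=Ey$.
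\end{outline}

\begin{theorem}\label{thmain}
Let $1\le\rho\le\min\{k,l\}$ and let (\ref{eqhyp}) hold. Then
$$\|M-CUR\|\le\frac{(1+\|CU\|)(1+\|UR\|)}{1-\theta}\,\epsilon
\le\frac{(v+1)^2}{1-\theta}\,\epsilon .$$
In particular, (\ref{eqold}) holds.
\end{theorem}

\subsection{Proof of Thm.~\ref{thmain}}\label{sproof}

Pad $U$ with zeros to the $n\times m$ matrix $W$ with $W_{\mathcal J,\mathcal I}=U$. Then $MW$ and $WM$ are $CU$ and $UR$ padded with zeros, and $MWM=CUR$. By (\ref{equ}), $\rank(W)=\rho$ and $WMW=W$. So for $P:=I-WM$ we have
$$E=MP=(I-MW)M\quad\text{and}\quad PW=0.$$

Every $y\in\ker M'$ satisfies $\|My\|=\|(M-M')y\|\le\epsilon\|y\|$, and therefore
\begin{equation}\label{eqkey}
\|Py\|\ge(1-\theta)\|y\|\quad\text{and}\quad
\|Ey\|\le(1+\|CU\|)\,\epsilon\,\|y\|.
\end{equation}
By the first inequality, $P$ is injective on $\ker M'$, whose dimension is at least $n-\rho$. But $\rank(P)\le n-\rho$ because $PW=0$. Hence $P$ maps $\ker M'$ onto the whole range of $P$.

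Given a unit vector $x$, we can thus choose $y\in\ker M'$ with $Py=Px$. Then $Ex=Ey$ because $E=MP$, and
$$\|y\|\le\frac{\|Px\|}{1-\theta}\le\frac{1+\|UR\|}{1-\theta}.$$
Substitution into the second inequality of (\ref{eqkey}) proves the theorem. \qed

\begin{remark}
The vector $y$ is unique, and so $y=Lx$ for a matrix $L$. This is the second projector mentioned in Sec.~1.3. We have shown that
$$E=(I-MW)(M-M')L,\qquad \|L\|\le\frac{1+\|UR\|}{1-\theta}.$$
Hence $|E|\le\frac{(v+1)^2}{1-\theta}|M-M'|$ for every unitarily invariant norm $|\cdot|$, with $v$ and $\theta$ still defined by the spectral norm.
\end{remark}

\section{The errors for a perturbed factor-Gaussian matrix}\label{sgauss}

A matrix is {\em Gaussian} if its entries are independent standard normal variables. We use two known estimates for a $p\times q$ Gaussian matrix $H$ \cite[Props.~10.1 and 10.2]{HMT11}:
\begin{equation}\label{eqgauss}
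\mathbb E\|H\|\le\sqrt p+\sqrt q,\qquad\text{and}\qquad
\mathbb E\|H^+\|\le\frac{e\sqrt p}{p-q}\ \text{ if }\ p\ge q+2\ge4 .
\end{equation}
Let $M':=H_1\Sigma H_2$, where $H_1\in\mathbb R^{m\times\rho}$ and $H_2\in\mathbb R^{\rho\times n}$ are independent Gaussian matrices and $\Sigma$ is fixed and nonsingular. Fix $\mathcal I$ and $\mathcal J$ with $\min\{k,l\}\ge\rho+2\ge4$, $k<m$, and $l<n$. Write
$$\alpha:=\frac{e^2\sqrt{kl}}{(k-\rho)(l-\rho)},\quad
\gamma_1:=\frac{e\sqrt k(\sqrt m+\sqrt\rho)}{k-\rho},\quad
\gamma_2:=\frac{e\sqrt l(\sqrt n+\sqrt\rho)}{l-\rho}.$$

\begin{theorem}\label{thgauss}
If $\|M-M'\|\le\epsilon\le\sigma_\rho(\Sigma)/(30\alpha)$, then with probability at least $0.8$ we have $\sigma_\rho(G)>0$, $\theta\le1/2$, and
$$\|M-CUR\|\le45(\gamma_1+2)(\gamma_2+2)\,\epsilon .$$
\end{theorem}

\begin{proof}
The matrices $F_1:=(H_1)_{\mathcal I,:}$ and $F_2:=(H_2)_{:,\mathcal J}$ have rank $\rho$ almost surely. Put
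$$G':=M'_{\mathcal I,\mathcal J}=F_1\Sigma F_2,\qquad X:=H_1F_1^+,\qquad Y:=F_2^+H_2 .$$
The rows of $X$ indexed by $\mathcal I$ form the orthogonal projector $F_1F_1^+$. The other rows form the product of a Gaussian matrix independent of $F_1$ with $F_1^+$. Thus (\ref{eqgauss}) gives $\mathbb E\|X\|\le1+\gamma_1$, and likewise $\mathbb E\|Y\|\le1+\gamma_2$. By independence, (\ref{eqgauss}), and Markov's inequality, each of the bounds
$$\|F_1^+\|\,\|F_2^+\|\le10\alpha,\qquad
(1+\|X\|)(1+\|Y\|)\le10(\gamma_1+2)(\gamma_2+2)$$
fails with probability at most $0.1$. Suppose that both hold.

Since $\Sigma=F_1^+G'F_2^+$, we have $\sigma_\rho(G')\ge\sigma_\rho(\Sigma)/(10\alpha)\ge3\epsilon$. Weyl's inequality $\sigma_\rho(G)\ge\sigma_\rho(G')-\epsilon$ now gives $\sigma_\rho(G)>0$ and $\theta\le1/2$.

Write $N:=M-M'$. From $M'_{:,\mathcal J}=XG'$ we obtain
$$CU=XGU+(N_{:,\mathcal J}-XN_{\mathcal I,\mathcal J})U,$$
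and so $1+\|CU\|\le(1+\theta)(1+\|X\|)$. In the same way $M'_{\mathcal I,:}=G'Y$ yields $1+\|UR\|\le(1+\theta)(1+\|Y\|)$. Apply Thm.~\ref{thmain} and use $(1+\theta)^2/(1-\theta)\le9/2$.
\end{proof}

\begin{remark}
Under the same assumptions, \cite[Thm.~7.2]{GLPSZ} bounds the error by $4\zeta(\bar v+3)(\bar v+1)\epsilon$ with probability at least $0.6$, where $\bar v:=150\alpha\beta\sigma_1(\Sigma)/\sigma_\rho(\Sigma)+1/2$ and
$$\beta:=\max\{(\sqrt m+\sqrt\rho)(\sqrt\rho+\sqrt l),\ (\sqrt n+\sqrt\rho)(\sqrt\rho+\sqrt k)\}.$$
Thm.~\ref{thgauss} implies this, because $\gamma_i\ge e$ and so $\gamma_i+2\le e\gamma_i\le\alpha\beta$ for $i=1,2$. For $k,l\ge2\rho$ our bound is $O(\epsilon\sqrt{mn/(kl)})$, whatever the condition number of $\Sigma$.

The estimate of $\theta$ above follows \cite{GLPSZ}. The estimates of $\|CU\|$ and $\|UR\|$ parallel those in \cite{CD13,HH21}, and \cite{CD13} obtains the same order of error for incoherent inputs with $k=l$.
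\end{remark}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{The optimal constant}\label{ssharp}

The proof in Sec.~\ref{sproof} becomes sharp if we keep track of orthogonality. We need a standard fact, related to the identity $\|Q\|=\|I-Q\|$ for nontrivial projectors (see \cite{S06}).

\begin{lemma}\label{leproj}
If $Q^2=Q\ne0$ and $x$ is a unit vector orthogonal to the range of $Q$, then $\|Qx\|^2\le\|Q\|^2-1$.
\end{lemma}

\begin{proof}
Put $u:=Qx$ and $s:=\|u\|^2$. If $s=0$, use $\|Q\|\ge1$. Otherwise $Q$ maps $sx+u$, of squared norm $s(s+1)$, to $(s+1)u$, of squared norm $s(s+1)^2$. Hence $\|Q\|^2\ge s+1$.
\end{proof}

\begin{theorem}\label{thsharp}
Under the assumptions of Thm.~\ref{thmain},
$$\|M-CUR\|\le\frac{v^2-\theta}{1-\theta}\,\epsilon .$$
\end{theorem}

\begin{proof}
Keep the notation of Sec.~\ref{sproof} and write
$$t:=\sqrt{v^2-1},\qquad K:=1+\frac{t^2}{1-\theta}=\frac{v^2-\theta}{1-\theta}.$$
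We may assume that $E\ne0$, and then $\epsilon>0$ by Thm.~\ref{thmain}. Take unit vectors $x$ and $z$ with $Ex=\|E\|z$ and $E^Tz=\|E\|x$. Since $EW=0$ and $WE=0$, we have $W^Tx=0$ and $Wz=0$. Lemma~\ref{leproj}, applied to $WM$ and to $(MW)^T$, gives
$$\|WMx\|\le t\quad\text{and}\quad\|z^TMW\|\le t .$$

Choose $y\in\ker M'$ with $Py=Px$. Then $y=x+(WMy-WMx)$, and the two summands are orthogonal. Write $My=\epsilon(bz+f)$ with $f\perp z$, and let $a:=\|f\|$. Then $\|WMy\|=\epsilon\|Wf\|\le\theta a$. By the bound $\|My\|\le\epsilon\|y\|$ and the convexity of the square,
$$a^2+b^2\le\|y\|^2\le1+(t+\theta a)^2\le1+\frac{t^2}{1-\theta}+\theta a^2 .$$
Thus $b^2+(1-\theta)a^2\le K$. The Cauchy--Schwarz inequality now yields
\begin{align*}
\|E\|&=z^TEy=z^T(I-MW)My=\epsilon\,(b-z^TMWf)\\
&\le\epsilon\,(b+ta)\le\epsilon\sqrt K\sqrt{b^2+(1-\theta)a^2}\le K\epsilon .\qedhere
\end{align*}
\end{proof}

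\begin{example}
Given $v\ge1$ and $0<\theta<1$, define $t$ and $K$ as above and let
$$M:=\begin{pmatrix}1&t\\ t&\theta+t^2/(1-\theta)\end{pmatrix},\qquad
\mathcal I=\mathcal J=\{1\},\qquad\rho=1,\qquad\epsilon=\theta .$$
The matrix $M':=M-\theta I$ has rank one, $U=1$, and $\|C\|=\|R\|=v$. The only nonzero entry of $M-CUR$ is $\theta+t^2/(1-\theta)-t^2=K\epsilon$, so equality holds in Thm.~\ref{thsharp}. To cover all $\rho\le k<m$ and $\rho\le l<n$, take the direct sum with $I_{\rho-1}$, include that block in the generator, and append zero rows and columns.
\end{example}

\begin{thebibliography}{GLPSZ}

\bibitem[CD13]{CD13}
J. Chiu, L. Demanet, Sublinear randomized algorithms for skeleton decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 34}, 1361--1383, 2013. Also arXiv:1110.4193.

\bibitem[GL13]{GL13}
G. H. Golub, C. F. Van Loan, {\em Matrix Computations}, fourth edition, Johns Hopkins University Press, Baltimore, 2013.

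\bibitem[GLPSZ]{GLPSZ}
S. Go, Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, CUR low rank approximation of a matrix at sublinear cost, arXiv:1906.04112, first posted June 2019. Theorem numbers refer to the five-author version.

\bibitem[GTZ97]{GTZ97}
S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A theory of pseudoskeleton approximations, {\em Linear Algebra Appl.}, {\bf 261}, 1--21, 1997.

\bibitem[H90]{H90}
N. J. Higham, Analysis of the Cholesky decomposition of a semi-definite matrix, in {\em Reliable Numerical Computation}, 161--185, Oxford University Press, 1990.

\bibitem[H26]{H26}
L. Huang, Revisiting CUR perturbation analysis: a local tangent-space expansion, arXiv:2605.13437, 2026.

\bibitem[HH21]{HH21}
K. Hamm, L. Huang, Perturbations of CUR decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 42}, 351--375, 2021. Theorem numbers refer to arXiv:1908.08101.

\bibitem[HMT11]{HMT11}
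N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, {\em SIAM Review}, {\bf 53}, 217--288, 2011.

\bibitem[PN24]{PN24}
T. Park, Y. Nakatsukasa, Accuracy and stability of CUR decompositions with oversampling, arXiv:2405.06375, 2024.

\bibitem[S95]{S95}
G. W. Stewart, On the perturbation of Schur complements in positive semidefinite matrices, Tech. Report UMIACS-TR-95-38, University of Maryland, 1995.

\bibitem[S06]{S06}
D. B. Szyld, The many proofs of an identity on the norm of oblique projections, {\em Numer. Algorithms}, {\bf 42}, 309--323, 2006.

\bibitem[SE16]{SE16}
D. C. Sorensen, M. Embree, A DEIM induced CUR factorization, {\em SIAM J. Sci. Comput.}, {\bf 38}, A1454--A1482, 2016.

\end{thebibliography}
\end{document}
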